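\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathsf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Rate}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\alg}{\textsc{Root-TS}}

\title{Minimax Optimal Thompson Sampling for Cascading Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study cascading bandits with $L$ items, lists of length $K$ and horizon $T$. Zhong, Cheung and Tan bounded the regret of a Thompson sampling (TS) algorithm by $O(\sqrt{KLT}\log T+L\log^{5/2}T)$. The best subsequent bounds, for Upper Confidence Bound (UCB) algorithms, are $\sqrt{LT}$ times logarithmic factors. We first design a Gaussian TS algorithm, \alg, whose regret is $O(\sqrt{LT})$, with no logarithmic factor and no additive term. With two parameters that depend only on $K$ and $L$, its regret is
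\[
O\Big(\frac{L-K}{L}\min\Big\{T,\sqrt{LT\log\frac{eL}{L-K}}\Big\}\Big).
\]
Next, we show that the usual Beta-Bernoulli TS algorithm has regret $O(\sqrt{LT\log L})$, which answers a question of Zhong et al. Finally, we prove a lower bound that matches the displayed rate for all $K<L$ and all $T$. This determines the minimax regret of cascading bandits up to an absolute constant. It also disproves the conjecture of Vial et al.\ (2022) that the minimax regret is $\Omega(\sqrt{(L-K)T})$ when $K$ is close to $L$.
\end{abstract}

\section{Introduction}

A recommender system has many items and room to display only a few. In the \emph{cascade model} \citep{craswell}, it displays an ordered list of $K$ out of $L$ items. The user reads from the top and leaves after her first click. Item $i$ attracts her with probability $w(i)$, independently of the others. The system therefore learns nothing about the items below the click.

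In the \emph{cascading bandit} problem \citep{kveton15,combes}, the click probabilities are unknown and are learnt over $T$ time steps. An algorithm is judged by its regret, the expected number of clicks it loses relative to the best list. We ask how small the worst-case regret can be, and whether Thompson sampling \citep{thompson} can attain it.

\textbf{Main Contributions.}
First, we design \alg, which perturbs the \emph{square roots} of the empirical click probabilities with one Gaussian variable shared by all items. The shared variable comes from the \textsc{TS-Cascade} algorithm of \citet{zhong}. Without any tuning, \alg{} has regret $O(\sqrt{LT})$. After shifting the Gaussian and adding an initial phase of random lists, its regret is at most a constant times
\begin{equation}\label{eq:rate}
\Rate(K,L,T):=\frac{L-K}{L}\min\Big\{T,\sqrt{LT\log\frac{eL}{L-K}}\Big\}.
\end{equation}
Neither version uses the horizon. The main step of the analysis bounds the time an optimal item waits for further observations (Lemma~\ref{lem:wait}). It replaces the confidence events that cause the logarithmic factors in earlier bounds.

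Second, we prove the problem-independent bound $O(\sqrt{LT\log L})$ for \textsc{CTS}, the unmodified TS algorithm with independent Beta samples. \citet{zhong} left such a bound as an open question.

Finally, we show that every algorithm has regret at least $\Rate(K,L,T)/4000$ on some instance. Hence \eqref{eq:rate} is the minimax rate throughout the parameter range. \citet[Remark 2]{vial} conjectured a lower bound of order $\sqrt{(L-K)T}$ for $K$ close to $L$. For $K=L-1$ and $T\ge L\log(eL)$, that would be $\sqrt T$, whereas the true order is $\sqrt{T\log(L)/L}$.

\textbf{Literature Review.}
\citet{wang} obtained regret $O(\sqrt{KLT\log T})$ with a UCB algorithm. \citet{zhong} matched this with TS up to logarithmic factors and proved the lower bound $\Omega(\sqrt{LT/K})$. The closest later work is \citet{vial}. They observed that the hard instances have click probabilities of order $1/K$, and that variance-aware UCB algorithms achieve $\tilde O(\sqrt{LT})$. They also proved the lower bound $\Omega(\sqrt{LT})$ when $L/K\in\{4,5,\ldots\}$ and $T\ge L$. \citet{liu} obtained the same upper rate, again up to logarithmic factors, in a more general model. We rely on their insight that the variance must be exploited.

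For $K=1$, logarithm-free bounds are known for the index policy MOSS \citep{audibert} and for two variants of TS \citep{jin21,jin23}. We borrow from the analysis of MOSS the use of maximal inequalities on geometric blocks. \citet{ye} use a MOSS-type index to remove the $\log T$ factor for semi-bandits, where the benchmark rate is $\sqrt{KLT}$, and extend their analysis to cascading feedback. A change of regime when most items are played is also known for adversarial semi-bandits \citep{zimmert}.

For TS in cascading bandits, \citet{huyuk} and \citet{zhong} give problem-dependent bounds for \textsc{CTS}, and \citet{kveton22} give Bayesian bounds. A shared random seed also appears in \citet{vaswani} and \citet{huang}, with logarithmic factors in the regret.

\textbf{Outline.}
Section~\ref{sec:setup} fixes the model. Sections~\ref{sec:root} and~\ref{sec:cts} analyze \alg{} and \textsc{CTS}. Section~\ref{sec:lb} proves the lower bound, and Section~\ref{sec:end} concludes. Appendix~\ref{app:facts} states the probabilistic facts we use, and Appendix~\ref{app:proofs} contains the remaining proofs.

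\section{Problem Setup}\label{sec:setup}

Let $1\le K<L$ and $w\in[0,1]^L$. At time $t$, the agent displays a list $S_t=(i^t_1,\ldots,i^t_K)$ of distinct items from $[L]=\{1,\ldots,L\}$. Item $i$ is attractive with probability $w(i)$, independently across items and time steps. A displayed item is \emph{observed} if no earlier item in the list is attractive, and the agent then learns whether it is attractive. A list $S$ has expected reward $r(S)=1-\prod_{i\in S}(1-w(i))$. With $S^*$ an optimal list, the regret is
\[
\Reg(T):=\E\sum_{t=1}^T\big[r(S^*)-r(S_t)\big].
\]

For the upper bounds, we label the items so that $w(1)\ge\cdots\ge w(L)$, take $S^*=(1,\ldots,K)$, and call its items optimal. We write
\begin{gather*}
m:=L-K,\qquad \ell:=\log\frac{eL}{m},\qquad \bar w:=\frac1K\Big(1+\sum_{j\le K}w(j)\Big),\\
\beta_j:=\prod_{k<j}(1-w(k)),\qquad o(S):=\prod_{k<K}(1-w(i_k))\quad\text{for } S=(i_1,\ldots,i_K).
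\end{gather*}
Thus $o(S)$ is the probability that all of $S$ is observed, and $\sum_{j\le K}\beta_jw(j)=r(S^*)\le1$. Also $1/K\le\bar w\le2$, and $w(i)\le\bar w$ for $i>K$.

The letter $C$ denotes an absolute constant that may change between occurrences. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\KL(a,b)$ for the divergence between Bernoulli laws.

We generate the feedback from independent i.i.d.\ $\mathrm{Bern}(w(i))$ sequences $X_i=(X_{i,n})_{n\ge1}$, where the $n$-th observation of $i$ returns $X_{i,n}$. Conditioning on the whole of $X_j$ changes neither the law of the other sequences nor that of the algorithm's random seeds. Let $\hat w_{i,n}$ be the mean of the first $n$ entries of $X_i$. Let $N_t(i)$ be the number of observations of $i$ before time $t$, and put $\hat w_t(i)=\hat w_{i,N_t(i)}$.

\section{The \alg{} Algorithm}\label{sec:root}

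The square root stabilizes the variance of counts of rare events \citep{anscombe}: $\sqrt{\hat w_{i,n}}$ fluctuates by $O(1/\sqrt n)$ whatever $w(i)$ is. Algorithm~\ref{alg:root} therefore samples on this scale. As in \textsc{TS-Cascade}, the Gaussian law stands in for the exact posterior.

\begin{algorithm}[ht]
\caption{\alg$(\mu,T_0)$, with shift $\mu\ge0$ and warm-up length $T_0\ge0$}\label{alg:root}
\begin{algorithmic}[1]
\State For $t\le T_0$, display a uniformly random ordered list and record the observations.
\For{$t=T_0+1,T_0+2,\ldots$}
\State Draw one variable $Z_t\sim\mathcal N(\mu,1)$.
\State Set $\theta_t(i)=\sqrt{\hat w_t(i)}+Z_t/\sqrt{N_t(i)}$ for each $i$, with $\theta_t(i)=+\infty$ if $N_t(i)=0$.
\State Rank the items by decreasing $\theta_t(i)$, breaking ties by any fixed rule.
\State Display the first $K$ items in this order and record the observations.
\EndFor
\end{algorithmic}
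\end{algorithm}

\begin{theorem}[Problem-independent]\label{thm:main}
There is an absolute constant $C$ such that, for all $1\le K<L$, $T\ge1$ and $w\in[0,1]^L$:
\begin{enumerate}
\item[(i)] \alg$(0,0)$ has $\Reg(T)\le C\sqrt{LT}$;
\item[(ii)] \alg$\big(3\sqrt{\log(L/m)},\lceil L\ell\rceil\big)$ has $\Reg(T)\le C\,\Rate(K,L,T)$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering\small
\caption{Problem-independent bounds on the regret. The last row holds for all $K<L$ and $T$.}\label{tab:bounds}
\medskip
\begin{tabular}{lll}
\textbf{Algorithm/Setting}&\textbf{Reference}&\textbf{Bounds}\\\hline
\alg, tuned&Theorem~\ref{thm:main}(ii)&$O(\Rate(K,L,T))$\\
\alg$(0,0)$&Theorem~\ref{thm:main}(i)&$O(\sqrt{LT})$\\
\textsc{CTS}&Theorem~\ref{thm:cts}&$O(\sqrt{LT\log L})$\\
\textsc{TS-Cascade}&\citet{zhong}&$O(\sqrt{KLT}\log T+L\log^{5/2}T)$\\
Variance-aware UCB&\citet{vial,liu}&$\tilde O(\sqrt{LT})$\\\hline
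$L/K\in\{4,5,\ldots\}$, $T\ge L$&\citet{vial}&$\Omega(\sqrt{LT})$\\
Cascading bandits&Theorem~\ref{thm:lb}&$\Omega(\Rate(K,L,T))$
\end{tabular}
\end{table}

Table~\ref{tab:bounds} compares these bounds with earlier ones. We always have $\Rate\le\sqrt{LT}$. For $K\le L/2$, the rate $\Rate$ is of order $\min\{T,\sqrt{LT}\}$, so the untuned algorithm is already optimal. For $L-K\ll L$, the tuned algorithm gains a further factor of order $L/(m\sqrt\ell)$. We have not optimized $C$.

The proof splits the regret into the cost of underestimating optimal items and the cost of overestimating suboptimal ones. We treat the second cost for a class of policies that also contains \textsc{CTS}.

\textbf{Further notations.}
A \emph{ranking policy} proceeds as Algorithm~\ref{alg:root}, but may compute its scores $\theta_t(i)$ from the history and fresh randomness in any way. It has \emph{spread} $\lambda\ge1$ if there are random variables $Y_t\ge0$ with
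\begin{equation}\label{eq:spread}
\theta_t(i)\le\sqrt{\hat w_t(i)}+\frac{Y_t}{\sqrt{N_t(i)}}\ \text{ whenever }N_t(i)\ge1,
\qquad \E[Y_t^6]\le(13\lambda)^3.
\end{equation}
Its \emph{threshold} is $\tau_t:=\min\{1,\theta_t(i_K^t)^+\}^2\in[0,1]$.

The upward and downward errors of the data are measured by
\[
G_{i,n}:=\sqrt n\Big(\sqrt{\hat w_{i,n}}-\sqrt{w(i)}\Big)^+,\qquad
D_{i,n}:=\sqrt{n\,\KL\big(\min\{\hat w_{i,n},w(i)\},w(i)\big)},
\]
both zero for $n=0$. Let $\calG=\{(3/2)^k:k=0,1,\ldots\}$. The \emph{blocks} $[s,3s/2)$, $s\in\calG$, partition the positive integers, and each contains at most $2s$ of them. Put $D^*_{i,s}=\max_{s\le n<3s/2}D_{i,n}$. By Theorem~\ref{thm:chernoff} and \eqref{eq:kl}, for $x\ge0$,
\begin{equation}\label{eq:tails}
\sqrt{\hat w_{i,n}}\ge\sqrt{w(i)}-\frac{D_{i,n}}{\sqrt n},\qquad
\Pr[G_{i,n}\ge x]\le e^{-x^2},\qquad \Pr[D^*_{i,s}\ge x]\le e^{-2x^2/3}.
\end{equation}
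So $G_{i,n}^2$ is stochastically dominated by an exponential variable $\eta$ of mean one. For $y\ge0$ and $v>0$, it follows that
\begin{equation}\label{eq:count}
\E\big|\{n\ge0:\sqrt{nv}\le y+G_{i,n}\}\big|\le1+\frac{\E(y+\sqrt\eta)^2}{v}\le1+\frac{(y+1)^2}{v}.
\end{equation}

We begin with the exchange argument of \citet{kveton15}. We keep the exact coefficients, because they carry the factor $m/L$ in part (c).

\begin{lemma}\label{lem:decomp}
For every list $S$, there are weights $a_S(i)\ge0$, vanishing outside $(S^*\setminus S)\cup(S\setminus S^*)$, such that for every real $\tau$,
\begin{equation}\label{eq:decomp}
r(S^*)-r(S)=\sum_{j\le K}a_S(j)(w(j)-\tau)+\sum_{i>K}a_S(i)(\tau-w(i)).
\end{equation}
They satisfy {\rm(a)} $a_S(i)\le o(S)$ for all $i$; {\rm(b)} $a_S(j)\le\beta_j$ for $j\le K$; and {\rm(c)} $\bar w\sum_{i>K}a_S(i)\le4m/L$.
\end{lemma}

Write $a_t=a_{S_t}$ and define the \emph{underestimation cost}
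\[
U:=\E\sum_{T_0<t\le T}\ \sum_{j\le K}a_t(j)\,(w(j)-\tau_t)^+.
\]

\begin{lemma}\label{lem:over}
Each warm-up step has expected regret at most $m/L$. For $T\ge L\lambda$, a ranking policy with spread $\lambda$ satisfies
\[
\Reg(T)\le U+\begin{cases}C\sqrt{\lambda LT}&\text{if }T_0=0,\\ Cm\sqrt{\lambda T/L}&\text{if }T_0=\lceil L\lambda\rceil.\end{cases}
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}. It remains to bound $U$. The difficulty is that a large $Z_t$ raises every score, so it need not bring an underestimated item $j$ into the list. We show that any less attractive item that stays ahead of $j$ must then be overestimated, and that this cannot continue for long. For $j\le K$ and $s\in\calG$, let
\[
\calT_{j,s}:=\{t: T_0<t\le T,\ s\le N_t(j)<3s/2\},\qquad h_j:=\sum_{u=0}^{K-j}(1-w(j))^u.
\]

\begin{lemma}\label{lem:wait}
Suppose that $\beta_j>0$. Let $z=\max\{\mu,D^*_{j,s}\}$ and $\Lambda=(z+3)^2/\varphi(z-\mu+2)$. Then \alg{} satisfies
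\[
\E\big[|\calT_{j,s}|\,\big|\,X_j\big]\le3\Lambda\min\Big\{T,\frac{Ls}{\beta_jh_j}\Big\}.
\]
\end{lemma}

\begin{proof}
Condition on $X_j$, so that $z$ is fixed. Call $t\in\calT_{j,s}$ \emph{lucky} if $z+1\le Z_t\le z+2$. Membership in $\calT_{j,s}$ is decided before $Z_t$ is drawn. Hence the expected number of lucky steps is at least $\varphi(z-\mu+2)\,\E[|\calT_{j,s}|\mid X_j]$.

Call $k>j$ a \emph{rival} at time $t$ if it is ranked before $j$. Define the progress at time $t$ by
\[
\Pi_t:=\#\{\text{rivals observed at }t\}+h_j\,\one\{j\text{ is observed at }t\}.
\]

\emph{Each step makes progress.} Fix the history and $Z_t$, and let $\rho$ be the number of rivals. The $(u+1)$-th rival is preceded by $u$ rivals and by a subset of $[j-1]$. If $u\le K-j$, it is therefore displayed, and it is observed with probability at least $\beta_j(1-w(j))^u$. So if $\rho>K-j$, the expected progress is at least $\beta_jh_j$. If $\rho\le K-j$, then $j$ is also displayed, and it is observed with probability at least $\beta_j(1-w(j))^\rho$. The expected progress is then at least
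\[
\beta_j\Big[\sum_{u<\rho}(1-w(j))^u+(1-w(j))^\rho h_j\Big]=\beta_j\sum_{u=0}^{\rho+K-j}(1-w(j))^u\ge\beta_jh_j.
\]
These probabilities involve only items ranked before $j$, so the conditioning on $X_j$ does not affect them.

\emph{Lucky steps make limited total progress.} At a lucky step, \eqref{eq:tails} gives $\theta_t(j)\ge\sqrt{w(j)}+1/\sqrt{2s}$. A rival $k$ with $n=N_t(k)\ge1$ has
\[
\theta_t(j)\le\theta_t(k)\le\sqrt{w(j)}+(z+2+G_{k,n})/\sqrt n.
\]
Thus $\sqrt{n/(2s)}\le z+2+G_{k,n}$, and this also holds for $n=0$. Item $k$ is observed at most once at each value of $n$, and $X_k$ is independent of $X_j$. By \eqref{eq:count}, its expected contribution over all lucky steps is at most $1+2s(z+3)^2$. Item $j$ is observed at most $2s$ times during $\calT_{j,s}$, and $h_j\le L$. Hence the expected total progress of the lucky steps is at most
\[
L\big(1+2s(z+3)^2+2s\big)\le3Ls(z+3)^2.
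\]

Combining the estimates gives $\beta_jh_j\,\varphi(z-\mu+2)\,\E[|\calT_{j,s}|\mid X_j]\le3Ls(z+3)^2$. The lemma follows, since also $|\calT_{j,s}|\le T$ and $\Lambda\ge1$.
\end{proof}

\begin{lemma}\label{lem:under}
For all $\mu\ge0$ and $T_0\ge0$, \alg$(\mu,T_0)$ satisfies $U\le Ce^{-\mu^2/9}\sqrt{LT}$.
\end{lemma}

\begin{proof}
Fix $j\le K$. By Lemma~\ref{lem:decomp}(b), we may assume that $\beta_j>0$. Item $j$ contributes to $U$ at time $t$ only if $j\notin S_t$ and $\tau_t<w(j)$. In that case $\theta_t(j)\le\sqrt{\tau_t}$, so $N_t(j)\ge1$ and $w(j)-\tau_t\le2\sqrt{w(j)}\,(\sqrt{w(j)}-\theta_t(j))$. For $t\in\calT_{j,s}$, we obtain
\[
a_t(j)(w(j)-\tau_t)^+\le2\beta_j\sqrt{w(j)/s}\,(D^*_{j,s}-Z_t)^+.
\]
Let $\psi(x)=x\Phi(x)+\varphi(x)\le x^++\varphi(x)$, so that $\E(x-Z_t)^+=\psi(x-\mu)$. By Lemma~\ref{lem:wait}, the steps in $\calT_{j,s}$ contribute at most
\begin{equation}\label{eq:block}
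6\beta_j\sqrt{\frac{w(j)}s}\,\min\Big\{T,\frac{Ls}{\beta_jh_j}\Big\}\,\E\big[\psi(D^*_{j,s}-\mu)\Lambda\big].
\end{equation}

We bound the last expectation. On $\{D^*_{j,s}\le\mu/2\}$, the integrand is at most $\varphi(\mu/2)(\mu+3)^2/\varphi(2)$. For an integer $u\ge0$, consider the event $\{D^*_{j,s}>\mu/2,\ u\le z-\mu<u+1\}$. It implies $D^*_{j,s}\ge\mu/2+u$, so its probability is at most $e^{-\mu^2/6-2u^2/3}$. On it, the integrand is at most $(u+2)(\mu+u+4)^2/\varphi(u+3)$. The sum over $u$ converges because $2/3>1/2$. The expectation is therefore at most $C(1+\mu)^2e^{-\mu^2/8}\le Ce^{-\mu^2/9}$.

For $A>0$, the terms $s^{-1/2}\min\{T,As\}$ decay geometrically on both sides of $s=T/A$, so their sum over $\calG$ is at most $C\sqrt{AT}$. Summing \eqref{eq:block} over $s$ and $j$ gives
\[
U\le Ce^{-\mu^2/9}\sqrt{LT}\,\sum_{j\le K}\sqrt{\beta_jw(j)/h_j}.
\]
By \eqref{eq:geom}, $1/h_j\le w(j)+1/(K-j+1)$. The sequence $\beta_jw(j)$ is non-increasing and has sum at most one, so $\beta_jw(j)\le1/j$. Also $w(j)\sqrt{\beta_j}\le2(\sqrt{\beta_j}-\sqrt{\beta_{j+1}})$. Hence
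\[
\sum_{j\le K}\sqrt{\frac{\beta_jw(j)}{h_j}}\le\sum_{j\le K}w(j)\sqrt{\beta_j}+\sum_{j\le K}\frac1{\sqrt{j(K-j+1)}}\le2+4.\qedhere
\]
\end{proof}

Finally, we combine the lemmas. Take $Y_t=|Z_t|$ in \eqref{eq:spread}. Since $(\E Z_t^6)^{1/3}\le(\mu+2)^2\le13(1+\mu^2/9)$, \alg{} has spread $\lambda=1+\mu^2/9$.

In part (i), $\lambda=1$. If $T<L$, then $\Reg(T)\le T\le\sqrt{LT}$. Otherwise Lemmas~\ref{lem:over} and~\ref{lem:under} give the claim.

In part (ii), $\lambda=\ell$ and $e^{-\mu^2/9}=m/L$. If $T<L\ell$, every step is a warm-up step, and $\Reg(T)\le mT/L=\Rate(K,L,T)$. Otherwise the same two lemmas give
\[
\Reg(T)\le C\frac mL\sqrt{LT}+Cm\sqrt{\ell T/L}\le C\,\Rate(K,L,T).
\]
This proves Theorem~\ref{thm:main}.

\section{The \textsc{CTS} Algorithm}\label{sec:cts}

We now turn to exact posterior sampling under independent uniform priors, as studied by \citet{huyuk} and \citet{zhong}.

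\begin{algorithm}[ht]
\caption{\textsc{CTS}}
\begin{algorithmic}[1]
\For{$t=1,2,\ldots$}
\State For each item $i$, with $c$ clicks in $n$ observations, draw $\vartheta_t(i)\sim\mathrm{Beta}(c+1,n-c+1)$ independently.
\State Display the $K$ items with the largest samples, in decreasing order, and record the observations.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Problem-independent bound for \textsc{CTS}]\label{thm:cts}
For all $1\le K<L$, $T\ge1$ and $w\in[0,1]^L$, \textsc{CTS} has $\Reg(T)\le C\sqrt{LT\log L}$.
\end{theorem}

\textsc{CTS} is the ranking policy with $T_0=0$ and $\theta_t(i)=\sqrt{\vartheta_t(i)}$. If $c$ is the number of clicks among the first $n$ entries of $X_i$, the corresponding sample exceeds $x\in[0,1]$ with probability
\[
Q_{i,n}(x):=\Pr[\mathrm{Bin}(n+1,x)\le c].
\]

We first compute the spread. For $n\ge1$, $y\ge0$ and $x=(\sqrt c+y)^2/n\le1$, Theorem~\ref{thm:chernoff} gives $Q_{i,n}(x)\le e^{-y^2}$. Let $Y_t\ge0$ be the smallest number satisfying the first condition of \eqref{eq:spread}. A union bound shows that $Y_t^2$ is stochastically dominated by $\log L+\eta$. Thus $(\E Y_t^6)^{1/3}\le\log L+2$, and \textsc{CTS} has spread $\log(eL)$.

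To bound $U$, we need an estimate on the Beta distribution that is uniform in $w(j)$. It is proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:beta}
Almost surely, for all $n\ge0$ and $0\le x<w(j)$,
\[
(w(j)-x)\big(1-Q_{j,n}(x)\big)\le C\sqrt{\frac{w(j)}{n+1}}\;e^{D_{j,n}^2/20}\min\big\{1,\ e^{D_{j,n}^2}Q_{j,n}(x)\big\}.
\]
\end{lemma}

\begin{lemma}\label{lem:ctsunder}
\textsc{CTS} satisfies $U\le C\sqrt{KT}$.
\end{lemma}

\begin{proof}
We compare the chance of omitting an optimal item with the chance of observing it. This device is due to \citet{agrawal}, and \citet{zhong} adapted it to cascading feedback.

Fix $j\le K$ and $t$, and put $n=N_t(j)$. Condition on $X_j$, the history, and the current samples of the other items. Let $S'$ be the ordered list of the $K$ other items with the largest samples, and let $x$ be its smallest sample. Ties have probability zero, so there are two cases.
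\begin{itemize}
\item If $\vartheta_t(j)<x$, then $S_t=S'$ and $\tau_t=x$.
\item If $\vartheta_t(j)>x$, then $j\in S_t$ and $a_t(j)=0$. The predecessors of $j$ are among the first $K-1$ items of $S'$, so $j$ is observed with probability at least $o(S')\ge a_{S'}(j)$.
\end{itemize}
The conditional expectation of $a_t(j)(w(j)-\tau_t)^+$ is thus $a_{S'}(j)(w(j)-x)^+(1-Q_{j,n}(x))$. The conditional probability $p_t$ of observing $j$ is at least $a_{S'}(j)Q_{j,n}(x)$. By Lemmas~\ref{lem:beta} and~\ref{lem:decomp}(b), the conditional expectation is at most
\[
C\sqrt{\frac{w(j)}{n+1}}\;e^{D_{j,n}^2/20}\min\big\{\beta_j,\ e^{D_{j,n}^2}p_t\big\}.
\]

Put $B=\beta_jT$ and $D=D^*_{j,s}$. Item $j$ is observed at most $2s$ times during $\calT_{j,s}$. Given $X_j$, these steps therefore contribute at most
\[
C\sqrt{\frac{w(j)}s}\,e^{D^2/20}\min\{B,2se^{D^2}\}\le C\sqrt{\frac{w(j)}s}\,e^{13D^2/20}\min\{B,B^{2/5}s^{3/5}\}.
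\]
Since $13/20<2/3$, \eqref{eq:tails} gives $\E e^{13D^2/20}\le C$. The resulting terms decay geometrically on both sides of $s=B$, and their sum over $\calG$ is at most $C\sqrt{w(j)B}$. In the same way, the steps with $N_t(j)=0$ contribute at most $C\sqrt{w(j)}\min\{B,1\}\le C\sqrt{w(j)B}$. By the Cauchy--Schwarz inequality, $U\le C\sum_{j\le K}\sqrt{\beta_jw(j)T}\le C\sqrt{KT}$.
\end{proof}

For $T\ge L\log(eL)$, Theorem~\ref{thm:cts} follows from Lemmas~\ref{lem:over} and~\ref{lem:ctsunder}. For smaller $T$, it follows from $\Reg(T)\le T$.

\section{Lower bound on regret}\label{sec:lb}

\begin{theorem}[Problem-independent]\label{thm:lb}
For all $1\le K<L$, $T\ge1$ and every algorithm, there is $w\in[0,1]^L$ with $\Reg(T)\ge\Rate(K,L,T)/4000$.
\end{theorem}

The algorithm may be randomized and may know $T$. As in \citet{zhong} and \citet{vial}, we use click probabilities of order $1/K$. The argument is a change of measure \citep{auer}, with the averaging form of Fano's inequality from \citet{gerch}.

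\subsection*{First step: Construct instances}

Let
\[
b=\min\{K,m\},\qquad q=\frac bL\le\frac12,\qquad p=\frac1{4K},\qquad \epsilon=\frac1{15}\min\Big\{1,\sqrt{L\ell/T}\Big\}.
\]
Mark each item independently with probability $q$, and let $\Sigma$ be the set of marked items. Unmarked items have click probability $p$, and marked items have click probability $p'$, chosen as follows.
\begin{itemize}
\item If $K\le m$, let $p'=(1+\epsilon)p$ and $A_t=S_t$.
\item If $K>m$, let $p'=(1-\epsilon)p$ and $A_t=[L]\setminus S_t$.
\end{itemize}
In both cases $|A_t|=b$, and the agent wants $A_t$ to contain as many marked items as possible. In this section, expectations include the draw of $\Sigma$.

Let $P_i^1$ and $P_i^0$ be the joint laws of the other marks and the trajectory, given that $i$ is marked and unmarked respectively. Define
\[
x=\frac1{LT}\sum_{i,t}P_i^1[i\in A_t],\qquad y=\frac1{LT}\sum_{i,t}P_i^0[i\in A_t].
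\]
Then $\sum_t\E|A_t\cap\Sigma|=bTx$ and $qx+(1-q)y=q$.

\subsection*{Second step: Relate the regret to the marked items}

We can turn $S_t$ into an optimal list by $\min\{|\Sigma|,b\}-|A_t\cap\Sigma|$ exchanges. Each raises the reward by at least $p\epsilon(1-2p)^{K-1}\ge\epsilon/(8K)$. For integers $n\ge0$, we have $\min\{n,b\}\ge b(1-(1-1/b)^n)$. Hence $\E\min\{|\Sigma|,b\}\ge b(1-(1-1/L)^L)\ge0.63\,b$, and
\begin{equation}\label{eq:lbreg}
\E[\Reg(T)]\ge\frac{\epsilon bT}{8K}\,(0.63-x).
\end{equation}

\subsection*{Third step: chain rule}

By the chain rule, $\KL(P_i^0,P_i^1)=\E_i^0[N_{T+1}(i)]\,\KL(p,p')$, and likewise with the two laws exchanged.

Suppose that $K\le m$. Then $\KL(p,p')\le\epsilon^2/(2K)$ by \eqref{eq:kl}. Since $q\le1/2$, we also have $\sum_i\E_i^0[N_{T+1}(i)]\le2\sum_i\E[N_{T+1}(i)]\le2KT$. Data processing and the joint convexity of the divergence give
\begin{equation}\label{eq:lbA}
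\KL(y,x)\le\frac1L\sum_i\KL(P_i^0,P_i^1)\le\frac{T\epsilon^2}L\le\frac\ell{225}.
\end{equation}
Suppose that $K>m$. Then $\KL(p',p)\le\epsilon^2/(2K)\le\epsilon^2/L$ and $N_{T+1}(i)\le T$, so
\begin{equation}\label{eq:lbB}
\KL(x,y)\le\frac1L\sum_i\KL(P_i^1,P_i^0)\le\frac{T\epsilon^2}L\le\frac\ell{225}.
\end{equation}

\subsection*{Fourth step: conclusion}

Assume that $x>0.6$. Then $y=q(1-x)/(1-q)\le q\le1/2$. If $\ell\le4$, Pinsker's inequality shows that both $\KL(x,y)$ and $\KL(y,x)$ are at least $0.02>\ell/225$. This contradicts \eqref{eq:lbA} or \eqref{eq:lbB}. If $\ell>4$, then $K>m$ and $q=e^{1-\ell}$, so
\[
\KL(x,y)\ge x\log(1/y)-\log2\ge0.6(\ell-1)-\log2>\ell/225,
\]
which contradicts \eqref{eq:lbB}.

Therefore $x\le0.6$. Since $b/K\ge m/L$, \eqref{eq:lbreg} gives
\[
\E[\Reg(T)]\ge\frac{0.03}{8}\cdot\frac mL\,\epsilon T=\frac{\Rate(K,L,T)}{4000}.
\]
Some realization of $\Sigma$ has at least this regret, which proves Theorem~\ref{thm:lb}.

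\section{Summary and Future work}\label{sec:end}

The minimax regret of cascading bandits is $\Theta(\Rate(K,L,T))$ for all $K<L$ and $T$. It is attained, without knowledge of $T$, by a TS algorithm with one Gaussian seed per step. Exact posterior sampling has regret $O(\sqrt{LT\log L})$.

Several questions remain. We have not determined whether the logarithmic factor for \textsc{CTS} is necessary. For $K=1$ and independent Gaussian samples, it is \citep{agrawal}. We also do not know whether Beta samples coupled through a common quantile attain $O(\sqrt{LT})$. Lastly, Lemma~\ref{lem:wait} counts observations item by item, so the linear generalization of the model will need a different argument.

\appendix

\section{Useful theorems}\label{app:facts}

We use the standard comparisons of the divergence with the Hellinger and $\chi^2$ distances,
\begin{equation}\label{eq:kl}
(\sqrt a-\sqrt b)^2\le\KL(a,b)\le\frac{(a-b)^2}{b(1-b)}.
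\end{equation}
For $y\in(0,1]$ and an integer $M\ge1$, the bound $(1-y)^M\le1/(1+My)$ gives
\begin{equation}\label{eq:geom}
\Big(\sum_{u=0}^{M-1}(1-y)^u\Big)^{-1}=\frac{y}{1-(1-y)^M}\le y+\frac1M.
\end{equation}
The inequality between the outer terms also holds for $y=0$.

\begin{theorem}[Chernoff bound, maximal form]\label{thm:chernoff}
Let $\hat p_n$ be the mean of the first $n$ terms of an i.i.d.\ $\mathrm{Bern}(p)$ sequence. For $s\ge1$ and $y\ge0$,
\[
\Pr\big[\exists n\ge s:\ \hat p_n\le p,\ \KL(\hat p_n,p)\ge y\big]\le e^{-sy},
\]
and the same holds with $\hat p_n\ge p$. In particular, if $B\sim\mathrm{Bin}(n,p)$, each of the events $\sqrt B\ge\sqrt{np}+y$ and $\sqrt B\le\sqrt{np}-y$ has probability at most $e^{-y^2}$.
\end{theorem}

\begin{proof}
We may assume that $0<p<1$ and that $\{x\le p:\KL(x,p)\ge y\}$ is a non-empty interval $[0,x_0]$. Let $\kappa(\gamma)=\log(1-p+pe^\gamma)$, and take $\gamma\le0$ with $\gamma x_0-\kappa(\gamma)\ge0$. On the event in question, the martingale $\exp(n(\gamma\hat p_n-\kappa(\gamma)))$ reaches $\exp(s(\gamma x_0-\kappa(\gamma)))$. Apply Ville's inequality and use $\sup_{\gamma\le0}(\gamma x_0-\kappa(\gamma))=\KL(x_0,p)\ge y$. The other tail is symmetric, and the last statement follows from \eqref{eq:kl}.
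\end{proof}

\begin{theorem}[\citealp{zubkov}]\label{thm:zs}
For $0<p<1$ and integers $1\le c<n$,
\[
\Pr[\mathrm{Bin}(n,p)\le c]\ge\Phi\Big(\mathrm{sgn}(c/n-p)\sqrt{2n\,\KL(c/n,p)}\Big).
\]
\end{theorem}

\section{Proofs of main results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:decomp}}

Let $S^*\setminus S=\{j_1<\cdots<j_d\}$, so that $d\le\min\{K,m\}$. If $d=0$, take all weights to be zero. Otherwise write $S\setminus S^*=\{k_1,\ldots,k_d\}$, where $k_1$ is the one displayed last. Replace $k_u$ by $j_u$ for $u=1,\ldots,d$ in turn. The $u$-th exchange raises the reward by $\alpha_u(w(j_u)-w(k_u))$, where
\[
\alpha_u=\prod_{i\in S\cap S^*}(1-w(i))\prod_{v<u}(1-w(j_v))\prod_{v>u}(1-w(k_v)).
\]
Set $a_S(j_u)=a_S(k_u)=\alpha_u$, and set all other weights to zero. This gives \eqref{eq:decomp}.

(a) Passing from $\alpha_u$ to $\alpha_{u+1}$ replaces the factor $1-w(k_{u+1})$ by $1-w(j_u)$, so $\alpha_{u+1}\le\alpha_u$. Also $\alpha_1=\prod_{i\in S\setminus\{k_1\}}(1-w(i))$. The last item $i_K$ of $S$ is either $k_1$ or an optimal item. Hence $w(i_K)\ge w(k_1)$, and $\alpha_1\le o(S)$.

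(b) Every item $i<j_u$ lies in $S\cap S^*$ or equals some $j_v$ with $v<u$. Hence $\alpha_u\le\beta_{j_u}$.

(c) Let $\sigma_u$ be the sum of $w(i)$ over $(S\cap S^*)\cup\{j_v:v<u\}$. Then $\alpha_u(1+\sigma_u)\le e^{-\sigma_u}(1+\sigma_u)\le1$ and $K\bar w\le1+\sigma_u+d\,w(j_u)$. With (b), we get
\[
K\bar w\sum_u\alpha_u\le d+d\sum_u\beta_{j_u}w(j_u)\le2d.
\]
Finally, $d/K\le\min\{1,m/K\}\le2m/L$. \qed

\subsection{Proof of Lemma~\ref{lem:over}}

If some optimal item is attractive, the first such item belongs to an independent uniform list with probability $K/L$. A warm-up step therefore has expected reward at least $(K/L)r(S^*)$, and expected regret at most $m/L$.

For $t>T_0$, we apply \eqref{eq:decomp} with $\tau=\tau_t$. The first sum is accounted for by $U$. Let $n_0=\lambda/(4\bar w)$, and call $i>K$ \emph{old} at time $t$ if $N_t(i)\ge n_0$ and \emph{new} otherwise. Split
\[
\sum_{i>K}a_t(i)(\tau_t-w(i))^+=O_t^{\rm old}+O_t^{\rm new}
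\]
accordingly. Given the history and the scores, a displayed item is observed with probability at least $o(S_t)$. It is observed at most once at each value of its count. So for every function $g\ge0$,
\begin{equation}\label{eq:charge}
\E\sum_t o(S_t)\,\one\{i\in S_t\}\,g\big(N_t(i),G_{i,N_t(i)}\big)\le\sum_{n\ge0}\E\,g(n,G_{i,n}).
\end{equation}
For $i>K$, Lemma~\ref{lem:decomp}(a) lets us replace $o(S_t)\one\{i\in S_t\}$ by $a_t(i)$ in \eqref{eq:charge}.

\textbf{Old items.}
Let $i\in S_t$ be old. Write
\[
n=N_t(i),\qquad G=G_{i,n},\qquad \xi=Y_t+G,\qquad u=n\bar w\ge\lambda/4,\qquad V_t=1+Y_t^2/\lambda.
\]
By \eqref{eq:spread}, $\sqrt{\tau_t}\le\theta_t(i)^+\le\sqrt{w(i)}+\xi/\sqrt n$. Using $w(i)\le\bar w$ and $2\xi\le\sqrt\lambda+\xi^2/\sqrt\lambda$, we obtain
\[
\tau_t-w(i)\le\bar w\Big(\frac{2\xi}{\sqrt u}+\frac{\xi^2}u\Big)\le\bar w\sqrt{\frac\lambda u}\Big(1+\frac{3\xi^2}\lambda\Big)\le6\bar w\sqrt{\frac\lambda u}\,(V_t+G^2).
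\]
Put $v=uL/T$. Young's inequality and $V_t\ge1$ give
\[
\frac{V_t+G^2}{\sqrt v}\le(V_t^3+1)+\Big(v^{-3/4}\one\{v\le1\}+\frac{G^2}{\sqrt v}\one\{G^2>\sqrt v\}\Big).
\]
We sum the first bracket using Lemma~\ref{lem:decomp}(c), and the second using \eqref{eq:charge}. For fixed $n$, \eqref{eq:tails} bounds the expectation of the second bracket by
\[
f(v):=v^{-3/4}\one\{v\le1\}+v^{-1/2}(1+\sqrt v)e^{-\sqrt v}.
\]
The function $f$ is decreasing and $\int_0^\infty f=8$, so $\bar w\sum_{n\ge1}f(n\bar wL/T)\le8T/L$. Also $\E V_t^3\le14^3$. Therefore
\begin{equation}\label{eq:old}
\E\sum_tO_t^{\rm old}\le6\sqrt{\frac{\lambda L}T}\Big[\frac{4mT}L(14^3+1)+\frac{8mT}L\Big]\le Cm\sqrt{\lambda T/L}.
\end{equation}

\textbf{New items when $T_0=\lceil L\lambda\rceil$.}
In a warm-up step, item $i$ occupies each position with probability $1/L$. Given its position, each predecessor is uniform on the other $L-1\ge K$ items, whose mean weight is at most $\bar w$. By a union bound and $K\bar w\ge1$, item $i$ is observed with probability at least
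\[
\frac1L\sum_{k=0}^{K-1}(1-k\bar w)^+\ge\frac1L\int_0^K(1-x\bar w)^+\,\mathrm dx=\frac1{2L\bar w}.
\]
The warm-up steps are independent, so $N_{T_0+1}(i)$ is binomial with mean at least $2n_0$. Theorem~\ref{thm:chernoff} gives
\[
\Pr[N_{T_0+1}(i)<n_0]\le e^{-(\sqrt2-1)^2n_0}\le e^{-n_0/6}.
\]
By Lemma~\ref{lem:decomp}(a) and $\tau_t\le1$, the quantity $\E\sum_tO_t^{\rm new}$ is at most the expected number of observations of new items after the warm-up. This number is at most $m(n_0+1)e^{-n_0/6}\le3m$. The warm-up itself costs at most $mT_0/L\le2m\lambda$. Since $T\ge L\lambda$, both terms are at most $Cm\sqrt{\lambda T/L}$. Together with \eqref{eq:old}, this proves the second case of the lemma.

\textbf{New items when $T_0=0$.}
By \eqref{eq:charge},
\[
\E\sum_tO_t^{\rm new}\one\{\tau_t\le9\bar w\}\le9\bar w\,m(n_0+1)\le21L\lambda\le21\sqrt{\lambda LT}.
\]
At a step with $\tau_t>9\bar w$, we bound the whole regret by $1-r(S_t)\le o(S_t)$. The displayed weights sum to at most $K\bar w$, so at least $K/2$ displayed items have $w(i)\le2\bar w$. Each of them has $\theta_t(i)>3\sqrt{\bar w}\ge\sqrt{w(i)}+\sqrt{\bar w}$. By \eqref{eq:spread}, each satisfies $\sqrt{N_t(i)\bar w}\le Y_t+G_{i,N_t(i)}$, and this is trivially true if $N_t(i)=0$. Hence, for any $y>0$,
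\[
o(S_t)\one\{\tau_t>9\bar w\}\le\one\{Y_t>y\}+\frac2K\sum_{i\in S_t}o(S_t)\,\one\Big\{\sqrt{N_t(i)\bar w}\le y+G_{i,N_t(i)}\Big\}.
\]
By Markov's inequality, \eqref{eq:charge}, \eqref{eq:count} and $K\bar w\ge1$, the expected sum over $t$ is at most
\[
\frac{13\lambda T}{y^2}+2L\big(1+(y+1)^2\big).
\]
For $y^2=\sqrt{\lambda T/L}\ge1$, this is at most $C\sqrt{\lambda LT}$. Together with \eqref{eq:old} and $m\le L$, this proves the first case. \qed

\subsection{Proof of Lemma~\ref{lem:beta}}

Write $w=w(j)$, $D=D_{j,n}$ and $Q=Q_{j,n}(x)$, and let $c$ be the number of clicks. By \eqref{eq:tails}, $\sqrt{nw}\le\sqrt c+D$. Thus $(n+1)w\le(\sqrt c+D)^2+1$, which implies
\begin{equation}\label{eq:shift}
\sqrt{(n+1)w}\le\sqrt{c+1}+D.
\end{equation}

\textbf{The first bound in the minimum.}
Let $y=(\sqrt{c+1}-\sqrt{(n+1)x})^+$. Theorem~\ref{thm:chernoff} gives $1-Q\le e^{-y^2}$. By \eqref{eq:shift},
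\[
w-x\le2\sqrt w(\sqrt w-\sqrt x)\le2\sqrt{w/(n+1)}\,(D+y).
\]
Since $ye^{-y^2}\le1$, we obtain
\begin{equation}\label{eq:first}
(w-x)(1-Q)\le2\sqrt{\frac w{n+1}}\,(1+D)\le C\sqrt{\frac w{n+1}}\,e^{D^2/20}.
\end{equation}

\textbf{The second bound in the minimum.}
Let $F=\Pr[\mathrm{Bin}(n,w)\le c]$. We can generate $\mathrm{Bin}(n+1,x)$ from $B\sim\mathrm{Bin}(n+1,w)$ by keeping each success with probability $x/w$. The event $B\le c+1$ has probability at least $F$. Given this event, more than $c$ successes are kept with probability at most $(x/w)^{c+1}$. Hence $Q\ge F\,(1-(x/w)^{c+1})$. Applying \eqref{eq:geom} to $1-x/w$ with $M=c+1$ gives
\[
\frac{w-x}Q\le\frac1F\Big(w-x+\frac w{c+1}\Big).
\]
By \eqref{eq:shift}, $w/(c+1)\le w/\sqrt{c+1}\le\sqrt{w/(n+1)}\,(1+D)$. Multiplying the last display by $1-Q$ and using the first inequality in \eqref{eq:first}, we get
\begin{equation}\label{eq:second}
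(w-x)\frac{1-Q}Q\le\frac{3(1+D)}F\sqrt{\frac w{n+1}}.
\end{equation}

We claim that $F\ge\Phi(-\sqrt2D)$. If $c=n$, then $F=1$. This covers $n=0$ and, almost surely, $w=1$. If $c=0<n$, then $F=(1-w)^n=e^{-D^2}\ge\Phi(-\sqrt2D)$. The remaining cases follow from Theorem~\ref{thm:zs}.

Finally, $\Phi(-\sqrt2D)\ge\varphi(\sqrt2D+1)$, so $(1+D)/F\le Ce^{D^2+D^2/20}$. Substituting this into \eqref{eq:second} proves the lemma. \qed

\end{document}
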